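# Counting Rank Crossovers in Backtrack-Downweighted Eigenvector Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backtrack-downweighted eigenvector centrality depends on the weight $\theta\in(0,1]$ given to a backtracking step. We ask how often two nodes can change places as $\theta$ varies. In a strongly connected unweighted graph with $n$ nodes, two nodes that are not always tied can tie at most $n(n-1)$ times, and at most half as often if the graph is undirected. For directed graphs this order is sharp in a strong sense. For every large $n$ there is a graph in which two sets, each holding at least a third of the nodes, take turns to outrank one another $\Omega(n^2)$ times, by a factor exponential in $n$. For large even $n$, there are connected undirected graphs of bounded degree that do so $n^2/2^{O(\log^*n)}$ times. By contrast, the Katz version of the measure, with a fixed attenuation parameter in the classical range, allows at most $2(n-1)$ crossovers per pair.

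## 1 Motivation

### 1.1 Crossovers

A walk backtracks when it returns at once along the edge it has just used. Arrigo, Higham and Noferini [2] count the walks in a directed graph with a factor $\theta$ for each such step. From these backtrack-downweighted walks (BTDWs) they derive a Katz centrality and an eigenvector centrality. The latter connects classical eigenvector centrality with the nonbacktracking measure of [10], and for undirected graphs it agrees with the measure of [7]. The weighting itself goes back to Bartholdi [4].

A user of these measures must choose $\theta$, and the choice affects the ranking. On the eleven-node squid graph of [2, Section 5], the Katz scores of three nodes overtake one another as $\theta$ varies. We call such an exchange of order a *crossover*. The example prompts two questions.

**a.** How many crossovers can a pair of nodes undergo in a graph with $n$ nodes?

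**b.** If there are many, must they be near-ties among a few nodes, or can the ranking change substantially each time?

### 1.2 Quadratic rather than Linear

Crossovers have been studied for parameters that penalize the length of a walk. Bressan and Peserico [6] showed that the PageRank damping factor can permute the leading nodes arbitrarily. Bartesaghi et al. [3] proved a finiteness result for crossovers in walk-based measures. Closest to question **a**, Deniskin and Benzi [8, Theorem 2.9] showed that two non-cospectral nodes of an undirected graph have at most $n-1$ crossovers in subgraph centrality. We know of no earlier count for the backtracking parameter.

For BTDW Katz centrality there is again a linear bound. In the eigenvector limit the answer changes: the worst case is quadratic for directed graphs, and very nearly so for undirected graphs. In our examples each crossover moves a third of the nodes far past another third, which answers question **b**.

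Section 2 sets up the notation, and section 3 proves the upper bound. Section 4 contains the main result, Theorem 4.1, which matches that bound up to a constant factor for directed graphs. Section 5 treats undirected graphs of bounded degree, with the proof in Appendix A. Section 6 discusses what remains open.

## 2 Background and Notation

Graphs are unweighted, without loops or multiple edges. Centrality is considered on strongly connected graphs with $n\ge2$ nodes. Let $A$ be the adjacency matrix, let $S$ have entries $a_{uv}a_{vu}$, and put $D=\operatorname{diag}(S\mathbf 1)$ and $\mu=1-\theta$. The $(u,v)$ entry of $q_k(A)$ counts walks of length $k$ from $u$ to $v$, with a factor $\theta$ for each backtracking step. BTDW Katz centrality is $\sum_{k\ge0}\alpha^kq_k(A)\mathbf 1$.

Let $B_\theta$ be indexed by the directed edges. Its $(uv,vw)$ entry is $\theta$ if $w=u$ and $1$ otherwise, and all other entries vanish. Then $(q_k(A)\mathbf 1)_u=\sum_v(B_\theta^{k-1}\mathbf 1)_{uv}$ for $k\geq1$.

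For $\theta\in(0,1]$ the matrix $B_\theta$ is irreducible, with Perron root $\rho_\theta$ and Perron vector $y$. As $\alpha$ increases to the radius of convergence $1/\rho_\theta$, the normalized Katz vector therefore tends to a multiple of the positive vector $x$ given by
$$x_u=\sum_v y_{uv}.$$
This is the *BTDW eigenvector centrality*; compare [2, Section 6]. Put
$$s=\mu/\rho_\theta,\qquad t=\rho_\theta(1-s^2),\qquad K(s)=(1-s^2)(A-S)+S-sD .$$

**Lemma 2.1.** *We have $K(s)x=tx$. Here $t$ is the rightmost eigenvalue of $K(s)$; it is simple and has a positive left eigenvector. The map $\theta\mapsto s$ is continuous and strictly decreasing, and its range contains $[0,1/\Delta)$ if all out-degrees are at most $\Delta$.*

*Proof.* If $uv$ is not reciprocated, then $\rho_\theta y_{uv}=x_v$. If it is, then $y_{uv}+sy_{vu}=x_v/\rho_\theta$ and $y_{vu}+sy_{uv}=x_u/\rho_\theta$, so $ty_{uv}=x_v-sx_u$. Summing over $v$ gives $K(s)x=tx$.

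An unreciprocated edge lies on a directed cycle of length at least three. Thus $A\neq S$ forces $\rho_\theta\ge1$ and $s<1$. In all cases, then, the off-diagonal part of $K(s)$ is nonnegative with the pattern of $A$, and the Perron–Frobenius theorem applies. Finally, $\rho_\theta$ is continuous, nondecreasing and at most $\Delta$. ∎

The next definition makes question **b** precise. A graph *swings $Z$ times with margin $m>1$* if there are disjoint sets $V^+$ and $V^-$, each with at least $n/3$ nodes, and values $\theta_0<\dots<\theta_Z$ in $(0,1]$, with the following property. At each $\theta_i$, every node of one set has at least $m$ times the eigenvector centrality of every node of the other, and the favoured set alternates with $i$.

## 3 Upper Bound

**Theorem 3.1.** *Let $u$ and $v$ be nodes of a strongly connected graph. Either $x_u=x_v$ for all $\theta\in(0,1]$, or this holds for at most $n(n-1)$ values of $\theta$. For an undirected graph the bound is $n(n-1)/2$.*

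*Proof.* By Lemma 2.1 we may use $s$ as the parameter. It ranges over an interval on which $t$ and a normalized $x$ are analytic. Put $c=(e_u-e_v)^T$ and suppose that $cx$ is not identically zero.

For a row vector $w$, let $\mathcal K(w)$ be the span of $w,wK,wK^2,\dots$. Let $r$ be the largest dimension of $\mathcal K(c)$ over the interval. The matrix with rows $c,cK,\dots,cK^{r-1}$ has an $r\times r$ minor that is a nonzero polynomial in $s$. Its degree is at most $r(r-1)$, or half of that if $A=S$. We show that it vanishes at every tie.

Put $\tilde c=c(K-tI)$. The space $\mathcal K(\tilde c)=\mathcal K(c)(K-tI)$ lies in $\mathcal K(c)$ and annihilates $x$. So its dimension is at most $r-1$ whenever $cx\neq0$. Such $s$ are dense, and the inequality extends to all $s$ by continuity.

At a tie, all of $\mathcal K(c)$ annihilates $x$. The left kernel of $K-tI$ is spanned by a positive vector, so it meets $\mathcal K(c)$ only in zero. Hence $\dim\mathcal K(c)=\dim\mathcal K(\tilde c)\le r-1$, and the minor vanishes. ∎

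**Remark 3.2.** Fix $0<\alpha<1/\rho(A)$, and now let $s=\mu\alpha$. The linear system for BTDW Katz centrality in [2, Corollary 4.2] has matrix $(1-s^2)I-\alpha K(s)$ and right-hand side $(1-s^2)\mathbf 1$. The matrix is quadratic in $s$ and invertible at $s=0$. By Cramer's rule, two Katz scores that are not always equal agree for at most $2(n-1)$ values of $\theta$.

## 4 Directed Graphs

**Theorem 4.1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some strongly connected directed graph with $n$ nodes swings at least $cn^2$ times with margin $2^{cn}$.*

Together with Theorem 3.1, this settles the order of growth.

**Corollary 4.2.** *Over strongly connected directed graphs with $n$ nodes, the largest number of crossovers of one pair in BTDW eigenvector centrality is $\Theta(n^2)$. The largest total, summed over all pairs, is $\Theta(n^4)$.*

The proof of Theorem 4.1 is recursive. Given two subnetworks whose generating functions cross many times, we use them as parts of two larger ones. The two sizes grow by factors close to $a$ and $d$, while the number of crossings grows by a factor $ad-1$. The relative losses are summable, so the number of crossings stays proportional to the product of the sizes.

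### 4.1 Links

Our graph has a strongly connected core with no reciprocated edges. Some core nodes are *marked*, and each of these is joined in both directions to a leaf of its own. Write $\alpha=1/\rho_\theta$.

By Lemma 2.1, the leaf of $v$ has centrality $x_v/(t+s)$. Substituting this, and using $1-s(t+s)=\theta(1-s^2)$, we find that on the core
$$x_v=w_v\sum_{v\to u}x_u,\qquad 
w_v=\begin{cases}\alpha,&v\text{ unmarked},\\ \alpha z,&v\text{ marked},\end{cases}\qquad
\frac1z=1-\frac{\theta\alpha^2}{1+\mu\theta\alpha^2}. \tag{4.1}$$
Here $z>0$ because $x>0$. The matrix of (4.1) is irreducible with spectral radius one, so its proper principal submatrices have spectral radius below one.

A *link* from $u$ to $v$ is a subnetwork that meets the rest of the graph only in edges leaving $u$ and edges entering $v$. The nodes $u$ and $v$ are unmarked and may coincide. The *weight* of the link is the sum, over core walks from $u$ to $v$ through its interior, of the product of $w$ over all nodes but the last. Weights are finite and continuous in $\theta$, and in (4.1) a link may be replaced by a single edge carrying its weight. We use one symbol for a link and its weight, and $|\cdot|$ for its number of edges.

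We build links from directed paths with at least three edges, so no reciprocated edges arise in the core. Weights multiply in series and add in parallel. Attaching a link $F$ as a loop at an unmarked interior node of a path divides the weight by $1-F$. Since weights are finite,
$$\text{every link used as a loop in this way has weight less than }1. \tag{4.2}$$

### 4.2 Two Polynomials

Links can only represent positive coefficients. The next lemma supplies two such polynomials whose level curves cross many times.

**Lemma 4.3.** *There is a constant $C$ with the following property. Let $a,d\ge2$ be integers and let $0<\gamma\le2^{-C(ad)^2}$. Then there are numbers $1<\kappa_1<\dots<\kappa_{ad}<2$ and polynomials*
$$f=\frac{Y}{a+1}\sum_{i=0}^aX^i,\qquad g=\sum_{i=0}^a\sum_{k=1}^dg_{ik}X^iY^k,$$
*with all displayed coefficients in $[2\gamma,\frac12]$ and $g(1,1)\le\frac32$, such that on the ray $Y=\kappa_mX>0$,*
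$$\begin{aligned}g\le1+2\gamma&\ \Longrightarrow\ f\le1-\gamma&&(m\text{ even}),\\ f\le1+2\gamma&\ \Longrightarrow\ g\le1-\gamma&&(m\text{ odd}).\end{aligned}$$

*Proof.* Write $f=Yu(X)$. For $1\le m\le ad$ put
$$\xi_m=1-\frac m{4a^2d},\qquad p_m=\Big(\xi_m,\frac1{u(\xi_m)}\Big),\qquad\kappa_m=\frac1{\xi_mu(\xi_m)} .$$
Then $p_m$ lies on the $m$th ray and $f(p_m)=1$. The $\kappa_m$ increase, and they lie in $(1,2)$ because $1>\xi_mu(\xi_m)\ge(1-\frac1{4a})^{a+1}\ge\frac58$.

With $q=1/(2a+2)$, let
$$g_0=1+(f-1)\sum_{k=0}^{d-1}(qY)^k=2\sum_{i=0}^a\sum_{k=1}^dq^kX^iY^k-\sum_{k=1}^{d-1}q^kY^k .$$
This equals $1$ wherever $f=1$, and each monomial allowed in $g$ has a coefficient in $[q^d,2q]$.

Let $\pi$ be plus or minus the monic polynomial of degree $ad-1$ that vanishes at the midpoints of consecutive $\xi_m$. With the right sign, $(-1)^m\pi(\xi_m)\ge(8a^2d)^{-ad}$. Repeated division by $1+X+\dots+X^a$ gives
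$$\pi=\sum_{k=1}^d\pi_ku^{d-k},\qquad\deg\pi_k<a .$$
This takes at most $ad^2$ elementary steps, each of which at most doubles the largest coefficient, and a rescaling by at most $(a+1)^d$. So the $\pi_k$ have coefficients of size at most $2^{O((ad)^2)}$.

We may therefore choose $\epsilon\in(0,1)$, with $\log(1/\epsilon)=O((ad)^2)$, so that every coefficient of
$$g=g_0+\epsilon\sum_{k=1}^d\pi_k(X)Y^k$$
is between $\frac12$ and $\frac32$ times that of $g_0$. This gives the bounds on the coefficients and on $g(1,1)$. Moreover $g(p_m)=1+\epsilon\pi(\xi_m)/u(\xi_m)^d$, so
$$(-1)^m\big(g(p_m)-1\big)\ge\eta:=\epsilon(8a^2d)^{-ad}.$$

Take $C$ so large that $\gamma\le\eta/(10(a+d))$. Moving from $p_m$ to $\tau p_m$ multiplies each of $f$ and $g$ by a factor between $\tau$ and $\tau^{a+d}$. If $m$ is even and $f>1-\gamma$, then $\tau>1-\gamma$, so $g\ge(1-\gamma)^{a+d}(1+\eta)>1+2\gamma$. If $m$ is odd and $f\le1+2\gamma$, then $\tau\le1+2\gamma$, so $g\le(1+2\gamma)^{a+d}(1-\eta)\le1-\gamma$. ∎

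### 4.3 Proof of Theorem 4.1

**Parameters.** Let $L\ge1$ and $2\le d\le4^{L+1}$ be integers, to be chosen later. Put
$$a_j=4^j,\quad d_j=2\cdot4^j\quad(1\le j<L),\qquad a_L=2^Ld,\quad d_L=d .$$
With a large absolute integer constant $\Lambda$, put
$$b_j=\Lambda^j,\qquad\gamma_j=2^{-b_j},\qquad\ell_j=\Lambda^{2j+3}.$$
Since $a_j,d_j\le32^j$, Lemma 4.3 applies to $(a_j,d_j,\gamma_j)$ for $1\le j\le L$. Call the resulting polynomials $f_j$ and $g_j$.

**The links.** Let $W_0=\alpha^3$ be a path with three edges, and let $F_0=2W_0$. Using paths with $3\ell_0$ edges and loops $F_0$, form
$$X_0=\frac{2\alpha^{3\ell_0}}{1-F_0},\qquad Y_0=\frac{z^2\alpha^{3\ell_0}}{1-F_0}.$$
Thus $X_0$ consists of two parallel copies, and the path in $Y_0$ has two marked nodes.

At level $j\ge1$ we need links that imitate constants, although all weights depend on $\theta$. We make them from the much smaller link $W_{\lfloor j/2\rfloor}$, which will be extremely close to $\frac12$ wherever this matters. For $\xi\in[\gamma_j,\frac12]$ with binary digits $\beta_1,\beta_2,\dots$, form by series and parallel connection the link
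$$[\xi]=\sum_{i=1}^{2b_j+1}\beta_i\,W_{\lfloor j/2\rfloor}^{\,i}.$$

To *realize* a polynomial $\sum_{i=0}^{a}\sum_{k=1}^{e}\xi_{ik}X^iY^k$, take a chain $u_0\to\dots\to u_a$ of links $X_{j-1}$ and a chain $v_e\to\dots\to v_0$ of links $Y_{j-1}$. Join each $u_i$ to each $v_k$ with $k\geq1$ by a link $[\xi_{ik}]$. The result is a link from $u_0$ to $v_0$ with weight $\sum[\xi_{ik}]X_{j-1}^iY_{j-1}^k$. Its chains use only $a$ copies of $X_{j-1}$ and $e$ copies of $Y_{j-1}$.

Let $G_j$ realize $g_j$, and let $W_j$ realize $f_j/2$. Obtain $F_j=2W_j$ from $W_j$ by duplicating only its coefficient links. For $j<L$, attach $F_j$ and $G_j$ as loops to paths with $3\ell_j$ edges, giving
$$X_j=\frac{\alpha^{3\ell_j}}{1-F_j},\qquad Y_j=\frac{\alpha^{3\ell_j}}{1-G_j}.$$

**Their size.** The coefficient links and new paths at level $j$ have at most $E_j=\Lambda_1^j|X_{\lfloor j/2\rfloor}|$ edges, for a constant $\Lambda_1$. So for $1\le j<L$,
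$$|X_j|\le a_j|X_{j-1}|+|Y_{j-1}|+E_j,\qquad |Y_j|\le a_j|X_{j-1}|+d_j|Y_{j-1}|+E_j .$$
Let $\Pi_j=\prod_{i=1}^j4^i=2^{j(j+1)}$. Let $m_j$ be the largest of $|X_i|/\Pi_i$ and $|Y_i|/(2^i\Pi_i)$ over $i\le j$. The two inequalities give
$$m_j\le m_{j-1}\big(1+2^{-j}+\Lambda_1^j2^{-3j^2/4}\big),$$
so $m_j$ is bounded by an absolute constant. Hence
$$|F_L|+|G_L|=O(\sigma),\qquad\text{where }\sigma=2^Ld\,\Pi_{L-1}.$$
The available values of $\sigma$ are unbounded, and consecutive ones differ by a factor of at most two. For large $n$ we may thus choose $L$ and $d$ with $|F_L|+|G_L|\le n/12$ and $\sigma=\Theta(n)$. Then $L=O(\sqrt{\log n})$, and so $b_L=o(n)$.

**The graph.** Take two nodes $o^+$ and $o^-$, with a loop $F_L$ at $o^+$ and a loop $G_L$ at $o^-$. Join each to the other by a directed path whose last interior node is replaced by $\lceil n/3\rceil$ parallel copies. Let $V^\pm$ be the copies that point to $o^\pm$; they have centrality $\alpha x_{o^\pm}$. Share the remaining nodes evenly between the two paths, so that there are $n$ nodes in all and each path has length at least $n/9$.

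By (4.2), $F_j<1$ for $0\le j<L$ and $G_j<1$ for $1\le j<L$. In particular $\alpha^3<\frac12$, so the two connecting links have weights $\lambda^\pm\le n2^{-n/27}$. By (4.1),
$$(1-F_L)x_{o^+}=\lambda^+x_{o^-},\qquad(1-G_L)x_{o^-}=\lambda^-x_{o^+}. \tag{4.3}$$
Thus $F_L,G_L<1$ as well. Multiplying the two equations shows that $\max(F_L,G_L)\ge\frac34$.

**Bounds valid for all $\theta$.** Every $W_i$ is less than $\frac12$, so $[\xi]\le\xi$. Hence
$$F_j\le f_j(X_{j-1},Y_{j-1}),\qquad G_j\le g_j(X_{j-1},Y_{j-1}). \tag{4.4}$$
Both polynomials are below $\frac34$ on $[0,\frac12)^2$. So $\max(F_j,G_j)\ge\frac34$ implies $\max(X_{j-1},Y_{j-1})\ge\frac12$. For $j\ge2$, this in turn implies $\max(F_{j-1},G_{j-1})\ge1-2^{1-\ell_{j-1}}\ge\frac34$. By downward induction,
$$\max(X_j,Y_j)\ge\tfrac12\qquad(0\le j<L). \tag{4.5}$$

Since $z\le1/(1-\alpha^2)<3$, the case $j=0$ gives $1-2\alpha^3\le18\cdot2^{-\ell_0}$, and so $\alpha^2>\frac12$. The ratio $Y_0/X_0=z^2/2$ therefore exceeds $2$ at $\theta=1$. It tends to $\frac12$ as $\theta\to0$.

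**Passes.** A *pass of level $j$* is a closed interval of values of $\theta$ on which $1\le Y_i/X_i\le2$ for all $i\le j$, and at whose ends $Y_j/X_j$ takes the values $1$ and $2$. We have just seen that there is a pass of level $0$.

Consider a pass of level $j-1$, where $1\le j\le L$, and put $i=\lfloor j/2\rfloor\le j-1$. On this pass (4.5) gives $X_i\ge\frac14$, and hence
$$1-2W_i=1-F_i\le8\cdot2^{-\ell_i}.$$
Since $\ell_i\ge\Lambda^2b_j$, every coefficient link of level $j$ satisfies
$$[\xi]\ge(1-8\cdot2^{-\ell_i})^{2b_j+1}\big(\xi-\gamma_j^2/2\big)\ge(1-\gamma_j)\xi .$$
As $F_j,G_j<1$, both $f_j$ and $g_j$ are therefore at most $1+2\gamma_j$ at $(X_{j-1},Y_{j-1})$.

The pass contains points, in monotone order, at which $Y_{j-1}/X_{j-1}$ equals $\kappa_1,\dots,\kappa_{a_jd_j}$. By Lemma 4.3 and (4.4), at the $m$th point
$$F_j\le1-\gamma_j\quad(m\text{ even}),\qquad G_j\le1-\gamma_j\quad(m\text{ odd}). \tag{4.6}$$

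Suppose that $j<L$. For even $m$ we have $X_j\le2^{b_j-\ell_j}<\frac14$, so $Y_j/X_j>2$ by (4.5). For odd $m$, likewise, $Y_j/X_j<\frac12$. Thus the pass contains $a_jd_j-1$ disjoint passes of level $j$.

Suppose that $j=L$. By (4.3) and (4.6), the ratio $x_{o^+}/x_{o^-}$ is at most $n2^{b_L-n/27}$ for even $m$, and its reciprocal obeys the same bound for odd $m$. Thus the pass contains $a_Ld_L-1$ swings with margin $2^{\Omega(n)}$.

Finally, $\sum_j1/(a_jd_j)<\frac12$, so the total number of swings is at least
$$\prod_{j=1}^L(a_jd_j-1)\ge\frac12\prod_{j=1}^La_jd_j=\frac12\cdot2^Ld^2\cdot2^{L-1}\Pi_{L-1}^2=\frac{\sigma^2}4=\Omega(n^2).\qquad∎$$

## 5 Undirected Graphs

The construction above relies on one-way edges. Nearly the same behaviour is possible without them. Let $\log^*n$ be the number of times that $\log_2$ must be applied to $n$ to reach a value at most one.

**Theorem 5.1.** *There are constants $c>0$, $C$ and $\Delta$ such that, for every sufficiently large even $n$, some connected undirected graph with $n$ nodes and maximum degree at most $\Delta$ swings at least $n^2/C^{\log^*n}$ times with margin $2^{cn}$.*

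*Proof.* See Appendix A. ∎

The new difficulty is that a walk can turn round inside a subnetwork and leave by the way it came. We use subnetworks that encode products of orthogonal matrices. The walks that turn round then contribute the same amount whichever matrices are encoded. Each level of the recursion loses a constant factor, but it may increase the size exponentially, so at most $\log^*n+1$ levels are needed.

## 6 Discussion

BTDW eigenvector centrality can alternate between very different rankings as $\theta$ varies. For directed graphs it can do so as often as the algebraic bound allows, up to a constant factor. Remark 3.2 shows that this quadratic behaviour is absent when the Katz parameter is held fixed in the classical range.

Some aggregate quantities remain well behaved. On an undirected graph, $t=\lambda_{\max}(A-sD)$ is convex in $s$, with derivative $-x^TDx/x^Tx$. So the mean degree, weighted by squared centrality, never increases as backtracking is penalized more heavily.

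Our examples are worst cases with very large constants, and they make no prediction about real networks. We also leave open whether the factor $C^{\log^*n}$ can be removed for undirected graphs.

## Appendix A: Undirected Graph Results

Notation introduced here is local to the appendix. For an undirected graph let $M=tI+sD-A$, with $t$ and $s$ now independent. By Lemma 2.1, $x$ is the null vector of $M$ at the unique $t$ for which $M$ is positive semidefinite and singular. To *eliminate* nodes is to take the Schur complement of a positive definite principal block.

### A.1 Bridges and Cables

For a graph $W$ with root $o$, the *pivot* $p_W$ is the scalar left when the other nodes are eliminated from $M_W+2se_oe_o^T$.

A *bridge* between two nodes is either an edge, of weight $w=1$, or a new copy of some $W$ whose root is joined to both, of weight $w=1/p_W$. It is *admissible* if it is an edge, or if $p_W$ is defined and at least $1$. After elimination, a bridge contributes $-w$ to the entry between its ends, and $s-w$ (for an edge, $s$) to their diagonal entries. A *plain* bridge has a single node and weight $g=1/(t+2s)$.

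A *cable* has layers $i=0,\dots,\ell$, each with twelve nodes $(i,a,\pm)$, $1\le a\le6$. Consecutive layers are joined by a *stage* of bridges, described as follows.

To wire a nonnegative integer matrix $P$ *straight*, place $P_{ab}$ bridges between $(i-1,a,\pm)$ and $(i,b,\pm)$. To wire it *crossed*, use $(i,b,\mp)$ instead. A signed matrix is wired with its positive part straight and its negative part crossed. The *transfer matrix* of the stage is the sum of $wP$ over straight wirings, minus the sum over crossed wirings.

Let $J$ be block diagonal with three blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We use three kinds of stage.

- A *turning* stage wires $I$ with edges and $J$ with plain bridges. Its transfer matrix is $I+gJ$.
- A *sensing* stage wires $-I-J$ with edges, and wires $2I$ and $2J$ with two further types of bridge, of weights $w_1$ and $w_2$. Its transfer matrix is $(2w_1-1)I+(2w_2-1)J$.
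- A *fixed* stage is specified by an orthogonal $O$ with $2O$ integral. Using plain bridges, it wires $2\mathbf 1\mathbf 1^T+2O$ straight and $2\mathbf 1\mathbf 1^T-2O$ crossed. Its transfer matrix is $4gO$.

Within a stage, all nodes of a layer meet the same number of bridges of each type, at most $24$ in total. A cable with a fixed stage is connected.

Each nonzero transfer matrix has the form $r_iO_i$ with $r_i>0$ and $O_i$ orthogonal. The *phase* of the cable is $h=(O_1\cdots O_\ell)_{11}$. To *hang* the cable on a node $o$, join $o$ to the two terminals $(0,1,+)$ and $(\ell,1,+)$.

**Lemma A.1.** *Let $t\ge200$ and $0\le s\le1$. Suppose that a cable has admissible bridges and nonzero transfer matrices. If it is hung on $o$, then it can be eliminated, and the net effect is to subtract $\Sigma(h)$ from the diagonal entry of $o$. The function $\Sigma$ is defined on $[-1,1]$, does not depend on the matrices chosen in the fixed stages, and satisfies*
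$$|\Sigma|\le2s+4/t,\qquad\Sigma'\ge\tfrac12(2t)^{-\ell-1}r_1\cdots r_\ell .$$

*Proof.* First consider the cable alone, and eliminate its bridges. What remains has eigenvalues in $[t-96,t+96]$. As for a 2-lift [5], it splits into parts that are even and odd under the exchange of $+$ and $-$.

The even part does not depend on the fixed matrices. The odd part has scalar diagonal blocks, and blocks $-r_iO_i$ above the diagonal. Conjugating by $\operatorname{diag}(I,O_1,O_1O_2,\dots)$ turns it into $\mathcal J\otimes I$, where $\mathcal J$ is tridiagonal with off-diagonal entries $-r_i$. Hence the block of the inverse on the two terminals is
$$\Gamma(h)=\Gamma_0+\frac{\epsilon h}2\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\epsilon=(\mathcal J^{-1})_{0\ell}=\frac{r_1\cdots r_\ell}{\det\mathcal J}\ge\frac{r_1\cdots r_\ell}{(2t)^{\ell+1}} .$$
Here $\Gamma_0$ and $\epsilon$ do not depend on the fixed matrices. For all $|h|\le1$ we have $0\prec\Gamma(h)\preceq I/(t-96)$.

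Hanging the cable adds $s$ at each terminal and $2s$ at $o$. So $\Sigma=\mathbf 1^T\Gamma(I+s\Gamma)^{-1}\mathbf 1-2s$. Its derivative is $\epsilon v_1v_2$, where $v=(I+s\Gamma)^{-1}\mathbf 1$ has both entries above $0.9$. ∎

The next lemma lets fixed stages encode constants exactly. The argument is borrowed from quantum circuit synthesis [1, 9].

**Lemma A.2.** *Let $\ell\geq1$, and let $v_1,v_2$ be multiples of $2^{-\ell}$ with $v_1^2+v_2^2\le1$. There are $\ell$ fixed stages for which $O_1\cdots O_\ell e_1$ begins with $(v_1,v_2)$.*

*Proof.* By the four-square theorem, extend $2^\ell(v_1,v_2)$ to $w\in\mathbb Z^6$ with $\|w\|^2=4^\ell$. Modulo $4$, we see that $w$ has zero or four odd entries. If there are four, change signs to make them $1$ modulo $4$. Then apply to them one half of a $4\times4$ Hadamard matrix with row sums $4,0,0,0$, which makes them even.

In either case $w=2O_1w'$, with $w'$ integral, $O_1$ orthogonal and $2O_1$ integral. After $\ell$ such steps we reach a signed coordinate vector. Absorb a signed permutation into $O_\ell$. ∎

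### A.2 The Recursion

Fix a large integer $R$, and restrict $s$ to $\mathcal I=[0,1/(2R)]$. All degrees will be at most $R+6$. Constants in $O(R^{-1/2})$ are absolute. The letter $C$ denotes constants that depend only on $R$.

For a connected rooted graph $U$, let $\Omega(U)$ be the set of $(t,s)$ at which $p_U$ is defined and $|p_U-2|\le\frac18$. Equivalently, by the Perron–Frobenius theorem, $M_U+(2s-c)e_oe_o^T$ is positive semidefinite and singular for some $c$ with $|c-2|\le\frac18$. For fixed $s$ this is an interval of values of $t$, across which $p_U$ increases from $\frac{15}8$ to $\frac{17}8$. If $U$ contains a star with $R$ leaves, then $\sqrt R-1\le t\le R+9$ on $\Omega(U)$.

An *$(N,Z)$-pair* consists of such a graph $U$, containing this star and with root degree at most $R$, together with a cable $T$. We require the following.

1. Each of $U$ and $T$ has at most $N$ nodes and maximum degree at most $R+6$.
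2. Throughout $\Omega(U)$, the bridges of $T$ are admissible, $r_1\cdots r_\ell\ge2^{-N}$, and $O_1\cdots O_\ell=e^{\Phi J}$ for a continuous real function $\Phi$.
3. Along any continuous curve $(t(s),s)$, $s\in\mathcal I$, in $\Omega(U)$, there are $Z$ intervals with disjoint interiors across each of which $\Phi$ changes by at least $2\pi$.

To start, let $U$ be the star rooted at its centre. Then $p_U=t+(R+2)s-R/(t+s)$, so on $\Omega(U)$
$$t=\sqrt R+(p_U-Rs)/2+O(R^{-1/2}).$$
Along any such curve, $t$ falls by at least $\frac18-O(R^{-1/2})$. Hence $\arctan g$ rises by at least a positive constant. Enough turning stages therefore give an $(N_0,1)$-pair, with $N_0$ constant.

**Assemblies.** Given a pair, consider a graph built as follows. Take copies of $U$, call their roots *hubs*, and join the hubs into disjoint triangles. Add *ordinary* nodes, joined to one another by edges, plain bridges or bridges of the types in $T$. Give each hub at most four edges to ordinary nodes, and let each ordinary node meet at most $48$ bridges. We also allow one ordinary diagonal entry of $M$ to be changed by at most $3$.

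At a point of $\Omega(U)$, eliminate the bridges and the nonroot nodes of the copies of $U$. This leaves
$$\begin{pmatrix}p_UI-A_{\rm hub}+O(s)&-Q^T\\-Q&tI-E\end{pmatrix},\qquad\|Q\|\le14,\quad\|E\|\le100\le t/2, \tag{A.1}$$
where $A_{\rm hub}$ is the adjacency matrix of the triangles. The Schur complement on the hubs has least eigenvalue $p_U-2+O(R^{-1/2})$. This is negative at the lower end of $\Omega(U)$ and positive at the upper end. Consequently,
$$\text{if the matrix of an assembly is positive semidefinite and singular, then }(t,s)\in\Omega(U). \tag{A.2}$$

**Lemma A.3.** *There is a constant $C_1$ such that an $(N,Z)$-pair yields a $(C_1kN,k^2Z)$-pair whenever $k=2^b$ for an integer $2\le b\le N$.*

*Proof.* **Dials.** A *dial* is a cable consisting of $T$, a fixed stage $O_*$, another copy of $T$, and $3b$ fixed stages from Lemma A.2.

For $O_*=I$ the phase is $v_1\cos2\Phi+v_2\sin2\Phi$. Rounding the coordinates of $k$ equally spaced points of the unit circle towards zero gives dials with phases
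$$h_j=\cos(2\Phi-2\pi j/k)+\varepsilon_j,\qquad|\varepsilon_j|\le2k^{-3},\qquad1\le j\le k.$$
The matrix $O_*=\operatorname{diag}(1,-1,1,-1,1,-1)$ anticommutes with $J$, so with this choice the phase is $v_1$. This gives two dials with the constant phases $c_1=1-2k^{-2}$ and $c_2=1-k^{-2}$.

Put $h^*=\max_jh_j$. Since $\cos(\pi/k)\le1-4k^{-2}$, at a point where $2\Phi=m\pi/k$ we have
$$h^*\ge c_2+\tfrac12k^{-2}\quad(m\text{ even}),\qquad h^*\le c_1-\tfrac12k^{-2}\quad(m\text{ odd}). \tag{A.3}$$

For each dial, form a rooted graph $W(h)$ from $U$ by hanging the dial on the root and attaching there a pendant path with $\tau=C_2N$ edges. Call the far end of this path the *tip*. By Lemma A.1, at each point of $\Omega(U)$ all these graphs have pivot $p(h)$ for a single function $p$, which satisfies
$$p=p_U+O(R^{-1/2})\in[\tfrac32,\tfrac52],\qquad p'\le-2^{-CN}. \tag{A.4}$$
This $C$ does not depend on $C_2$.

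**The new graph.** For each $j$, join the roots of three copies of $W(h_j)$ in a triangle. Run a path through one tip from each triangle, and take one of these tips as the root. Call the result $U'$. By (A.2), $\Omega(U')\subseteq\Omega(U)$.

Fix a point of $\Omega(U')$. For some $c$ with $|c-2|\le\frac18$, the Schur complement of $M_{U'}+(2s-c)e_oe_o^T$ on the hubs has least eigenvalue $0$. Without the connecting path and the change at the root, its least eigenvalue would be $p(h^*)-2$.

These two situations differ only in entries of $E$ indexed by tips. In the expansion $Q^T(tI-E)^{-1}Q=\sum_it^{-i-1}Q^TE^iQ$, the terms with $i<\tau$ therefore agree. By (A.1),
$$|p(h^*)-2|\le C2^{-\tau}. \tag{A.5}$$

**The new cable.** Let $T'$ consist of $4k$ sensing stages with bridges $W(c_1)$ and $W(c_2)$, which are admissible by (A.4). Each transfer matrix is
$$u_1I+u_2J=re^{\psi J},\qquad u_i=2/p(c_i)-1 .$$
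By (A.4) and $k\le2^N$, we have $u_2-u_1\ge2^{-CN}$. So $r\ge2^{-CN-1}$, and we may take $\psi\in(\pi/4,5\pi/4)$, continuously on $\Omega(U')$. Put $\Phi'=4k\psi$.

Choose $C_2$ large. Then (A.3)–(A.5) show that, where $2\Phi=m\pi/k$, both $u_i$ are negative for even $m$ and both are positive for odd $m$. Thus $\psi>\pi$ in the first case and $\psi<\pi/2$ in the second. Between consecutive values of $m$, the angle $\Phi'$ changes by more than $2\pi k$, which gives $k$ intervals for $\Phi'$.

A curve in $\Omega(U')$ lies in $\Omega(U)$, so it has $Z$ intervals for $\Phi$. Each contains at least $k$ successive steps between consecutive values of $m$. This gives $k^2Z$ intervals for $\Phi'$.

Finally, $U'$ and $T'$ have $O(kN)$ nodes, and $r^{4k}\ge2^{-O(kN)}$. The root of each copy of $U$ has gained five edges, so the degree bounds hold. ∎

### A.3 Proof of Theorem 5.1

Let $\varepsilon>0$ be a small constant. Starting from the $(N_0,1)$-pair, apply Lemma A.3 for as long as possible, always with the largest $k$ that keeps $N\le\varepsilon n$. Every step but the last has $k=2^N$, so there are at most $\log^*n+1$ steps. Each divides $Z/N^2$ by $C_1^2$. We end with a pair $(U,T)$ for which $N\ge\varepsilon n/(4C_1)$ and $Z\ge n^2/2^{O(\log^*n)}$.

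Take two triangles of copies of $U$, with distinguished hubs $o^+$ and $o^-$. On $o^\pm$, hang the cable consisting of $T$ followed by the fixed stage $\pm I$. Its phase is $\pm\cos\Phi$. Join $o^+$ to $o^-$ by a path with $2\lambda$ interior nodes, where $\lambda=C_3N$.

Once $C_3$ is fixed, choose $\varepsilon$ so that at most $n/3$ nodes have been used. Attach identical binary trees of logarithmic depth to $o^+$ and $o^-$, each by one edge, to bring the total to $n$. Removing the interior of the path leaves two components $V^\pm$, each with at least $n/3$ nodes.

By (A.2), the curve $t=\lambda_{\max}(A-sD)$ of this graph lies in $\Omega(U)$. So there are $Z+1$ points of $\mathcal I$ at which $h=\cos\Phi$ is alternately $1$ and $-1$. By Lemma 2.1, they correspond to values of $\theta$.

Fix one such point, and scale $x$ so that its largest entry is $1$. Eliminating the two cables leaves a positive semidefinite matrix
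$$\begin{pmatrix}P&-e_ae_a^T\\-e_ae_a^T&P+\delta e_oe_o^T\end{pmatrix},\qquad\delta=\Sigma(h)-\Sigma(-h).$$
Here the blocks are the two halves of the graph, $o$ indexes $o^\pm$, and $a$ indexes the two middle nodes of the path. By Lemma A.1, $\delta$ has the sign of $h$, and $|\delta|\ge2^{-CN}$.

The restriction $(y,y')$ of $x$ is a null vector. Evaluating the quadratic form at $(y',y)$, and then using $y^TPy'=y'^TPy$, gives
$$\delta\,(y_o^2-y_o'^2)\ge0,\qquad\delta\,y_oy_o'=y_a^2-y_a'^2 . \tag{A.6}$$

At an interior node of the path, $x$ is at most half its value at the larger neighbour. Hence $y_a,y_a'\le2^{-\lambda}$, and the largest entry of $x$ lies in $V^+$ or $V^-$. Entries at adjacent nodes differ by a factor of at most $2R$, and $V^\pm$ have diameter $O(N)$. So $x$ varies by a factor of at most $2^{CN}$ within each set, with $C$ independent of $C_3$.

It follows that $\max(y_o,y_o')\ge2^{-CN}$, while (A.6) gives $y_oy_o'\le2^{CN-2\lambda}$. Every node of one set therefore exceeds every node of the other by a factor of at least $2^{2\lambda-5CN}$. This is at least $2^N$ when $C_3$ is large. By the inequality in (A.6), the favoured set is $V^+$ when $h=1$ and $V^-$ when $h=-1$. The graph thus swings $Z$ times with margin $2^{\Omega(n)}$. ∎
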